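\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\done}{\hfill$\Box$\medskip}

\title{With a Fixed Number of Clusters, Local Search for Generalized Cluster-wise Linear Regression Can Visit a Constant Fraction of All Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In generalized cluster-wise linear regression (CLR), $I$ entities with several observations each are divided into $K$ clusters of at least $n$ entities, so as to minimize the total squared regression error. Park, Jiang, Klabjan and Williams proved the problem NP-hard and adapted to it the heuristics of Lloyd and of Sp\"ath. Neither heuristic can repeat a partition, so each stops within $K^I$ steps. We show that this bound is attained up to a constant factor for every fixed $K\ge2$ and $n\ge1$. Our instances have polynomial encoding length, with the number of predictors and of observations per entity growing polynomially in $I$. The long runs involve no ties, start from a constant fraction of all initial partitions, and occur under every pivot rule for Sp\"ath's heuristic. For $K\ge4$, both heuristics can therefore be exponentially slower than exact dynamic programming. We also show that, under the Strong Exponential Time Hypothesis, no algorithm approximates the problem within any finite factor in time $(2-\varepsilon)^I$ times a polynomial. The base 2 is optimal.
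\end{abstract}

\section{Introduction}

Fitting a separate regression model to each of several unknown groups is a routine task in marketing, econometrics and engineering. A retailer, for instance, may want to pool products that respond alike to seasons and promotions, while keeping the whole sales history of each product in one pool. Park et al.\ \cite{Park} modeled this task as generalized cluster-wise linear regression (CLR). There are $I$ entities, each with $L$ observations of a response and of $J$ predictors. They are to be divided into $K$ clusters of at least $n$ entities, with one regression per cluster.

Park et al.\ proved that the problem is NP-hard and gave a column generation algorithm for small instances. For larger ones they used two kinds of local search. Lloyd's algorithm \cite{Lloyd}, which is the first phase of their CG Heuristic, alternates between fitting the regressions and sending every entity to the regression that fits it best. Sp\"ath's algorithm \cite{Spath} moves one entity at a time, as long as this lowers the error after refitting.

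Both heuristics stop within $K^I$ steps, simply because no partition is repeated. One would expect this bound to be very wasteful. The problem itself can be solved with about $3^I$ operations for every $K$. Each regression depends only on its own cluster. Moreover, an exchange heuristic can be slow under all pivot rules only if its long path has no shortcuts. We show that the bound is nevertheless the right one. This paper establishes three results.
\begin{enumerate}[noitemsep]
\item For fixed $K\ge2$ and $n$, Lloyd's algorithm takes $\Theta(K^I)$ iterations in the worst case (Theorem \ref{thm:lloyd}).
\item For fixed $K\ge2$ and $n$, Sp\"ath's algorithm makes $\Theta(K^I)$ moves in the worst case, whatever rule selects the improving move (Theorem \ref{thm:spath}).
\item Under the Strong Exponential Time Hypothesis, the base 2 in the running time $2^I$ cannot be lowered, either for approximating generalized CLR or for solving the pricing problem of column generation (Theorem \ref{thm:seth}).
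\end{enumerate}
The first two results are unconditional. They hold with constant probability under the random initialization used in \cite{Park}, and they come with explicit bounds for growing $K$.

These are worst-case results for the general model. In our instances $J$ and $L$ are polynomial in $I$, and the data, though of polynomial bit length, vary exponentially in magnitude. We claim nothing for $L=1$, for $K$-means, for the particular seasonal design of \cite{Park}, or for the genetic part of their GA-Lloyd algorithm.

Section \ref{sec:form} states the hardness result and sets up two tools: instances whose regressions evaluate Boolean formulas, and a counter that $K$ clusters can operate together. Section \ref{sec:alg} makes each heuristic run this counter. The proofs are collected in Appendix \ref{app}. We first review related work.

\subsection{Literature Review}

The closest results concern minimum sum-of-squares clustering (MSSC, or $K$-means), the special case in which every design matrix is the identity. For Lloyd's algorithm, Arthur and Vassilvitskii \cite{AV} proved a lower bound of $2^{\Omega(\sqrt I)}$ iterations. Vattani \cite{Vattani} raised it to $2^{\Omega(I)}$ in the plane, with $K=\Theta(I)$. Sp\"ath's algorithm for MSSC is known as the Hartigan--Wong method. Manthey and van Rhijn \cite{MvR} found runs of length $2^{\Omega(I)}$ on the line, again with $K=\Theta(I)$, for one pivot rule. Manthey et al.\ \cite{MMRS} proved PLS-completeness for every $K\ge2$, and obtained instances of size polynomial in $m$ on which all runs from some start have length exponential in $m$. These bounds hold for a more restricted model than ours, but they do not determine the exponential growth rate, let alone the order of magnitude. For a gradient version of Lloyd's algorithm on general smooth losses, Ding et al.\ \cite{Ding} bound the decay of the gradients rather than the time to termination.

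For CLR with one observation per entity, Yi et al.\ \cite{Yi} and Lauer \cite{Lauer} showed that deciding whether the optimum is zero is NP-hard. Bentert et al.\ \cite{Bentert} give parameterized lower bounds for clustering with lines and hyperplanes. These results do not determine the best base of an algorithm that is exponential in $I$.

A shortest run of an exchange heuristic is an induced path in the graph of partitions. Evdokimov \cite{Evd} proved that the binary cube has induced paths through a constant fraction of its vertices. Theorem \ref{thm:spath} needs such paths to arise from a polynomial-size objective that is a sum over clusters.

We use several known ideas. Gadgets that reset smaller gadgets appear in \cite{AV,Vattani}. Two alternating copies of a state are a standard device in local search reductions \cite{JPY,SY}. The representation of monotone formulas by linear equations comes from secret sharing and span programs \cite{Shamir,BL,KW}. The removal of negations on sets of a fixed size is due to Berkowitz \cite{Berk}.

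\section{Problem Formulations}\label{sec:form}

\subsection{Generalized CLR and the Pricing Problem}

Entity $i$ has a rational $L\times J$ design matrix $\mathbf X_i$, a rational response $\mathbf y_i$, and error $f_i(\beta)=\|\mathbf y_i-\mathbf X_i\beta\|^2$. A set $S$ of entities has cost
\[
c(S)=\min_\beta\sum_{i\in S}f_i(\beta).
\]
The problem is to minimize $\sum_k c(C_k)$ over ordered partitions $(C_0,\dots,C_{K-1})$ with $|C_k|\ge n$. The pricing problem of \cite{Park} is to minimize $c(S)-\sum_{i\in S}\pi_i$ over sets with $|S|\ge n$, for given numbers $\pi_i$.

We describe an entity by its \emph{rows}, the affine forms in $\beta$ whose squares add up to $f_i$. A square may carry a positive rational weight $p/q=pq/q^2$, since binary expansion writes $pq$ as a short sum of integer squares. Zero rows are added at the end to give all entities the same $L$, with $Ln>J+1$ as required in \cite{Park}.

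The Strong Exponential Time Hypothesis (SETH) \cite{IP} implies that there is no $\varepsilon>0$ for which satisfiability of formulas with $N$ variables can be decided in time $(2-\varepsilon)^N$ times a polynomial in their size.

\begin{theorem}\label{thm:seth}
Fix $K\ge2$, $n\ge1$ and $0<\varepsilon<1$, and assume SETH. No algorithm whose running time is $(2-\varepsilon)^I$ times a polynomial in the input length can
\begin{enumerate}[noitemsep,label=(\alph*)]
\item decide whether the optimum of generalized CLR is zero, or
\item solve the pricing problem.
\end{enumerate}
In particular, no such algorithm approximates generalized CLR within any finite factor.
\end{theorem}

Standard methods match the base 2. Pricing can be done with $2^I$ regressions. For the partitioning problem, recall that the min-sum subset convolution of two set functions with integer values at most $Q$ in absolute value takes time $2^I\,\mathrm{poly}(I,Q)$ \cite{BHKK}. With weight 0 on the feasible clusters of cost zero and weight 1 on all other sets, $K-1$ convolutions decide whether the optimum is zero. If it is not, try each of the polynomially many powers of two $\Theta$ that could lie between the optimum and twice the optimum. Discard clusters of cost above $\Theta$, and round the other costs up to multiples of $\varepsilon\Theta/(2K)$. Convolution then yields a $(1+\varepsilon)$-approximation in time $2^I$ times a polynomial in the input length and $1/\varepsilon$.

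\subsection{Programmable Instances}

Our instances consist of a set $E$ of movable entities and of disjoint sets $A_0,\dots,A_{K-1}$ of $n$ \emph{anchors} each. A partition is \emph{anchored} if $C_k=A_k\cup S_k$ with $S_k\subseteq E$ for all $k$.

A function of $S\subseteq E$ is \emph{simple} if it is a rational linear combination of Boolean formulas in the bits $[i\in S]$, and this expression can be written down in time polynomial in $I$. Examples are $|S|$, the parity of $|S|$, and any function that is affine in the bits within each of polynomially many cases defined by polynomial-size formulas.

The first lemma says that simple functions can be imposed as cluster costs.

\begin{lemma}\label{lem:cost}
Given simple functions $g_0,\dots,g_{K-1}$, one can construct in polynomial time an instance and a constant $c_0$ such that every anchored partition has cost within $1/4$ of $c_0+\sum_k g_k(S_k)$. In an anchored partition, moving an anchor always increases the cost.
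\end{lemma}

The second says that when a regression has many solutions, any simple choice among them can be enforced.

\begin{lemma}\label{lem:select}
Consider an instance of polynomial length. For each $k$, let $b_k$ map the subsets of $E$ to coefficient vectors, with simple coordinates, so that $b_k(S)$ is a least squares solution for $A_k\cup S$. One can add predictors and rows in polynomial time so that the following holds for all $k$ and $S$. The regression over $A_k\cup S$ has a unique solution, and the error of every entity $i$ at this solution is within $1/4$ of the original value $f_i(b_k(S))$.
\end{lemma}

\subsection{A Counter Shared by the Clusters}\label{sec:counter}

We call cluster 0 the \emph{hub} and the other clusters \emph{shelves}. Most entities are \emph{digits} $d_1,\dots,d_N$. Digit $d_i$ has a value $x_i\in\{0,\dots,K-1\}$, given by the cluster that contains it. Value 0 corresponds to the hub. Value $K-1$ corresponds to the \emph{top shelf} of $d_i$, which is the shelf congruent to $i$ modulo $K-1$. The other values are matched with the other shelves in increasing order. The digits represent the integer $x=\sum_i x_iK^{i-1}$.

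We want to count down from $K^N-1$. To decrement digit $j$, the clusters must agree on $j$. Passing $j$ through additional entities would take about $\log N$ of them, and would lose a polynomial factor in the bound. Instead, the counter performs a long borrow slightly early, at a moment when its own low digits spell out $j$.

Let $j_0\ge8$ be the least integer such that
\[
m_j:=4(K-1)(\lfloor\log_2 j\rfloor+1)\le j/2-1\qquad\text{for all } j>j_0.
\]
Then $j_0=O(K\log K)$. For $j>j_0$ we define an \emph{address} $w_j$ of length $m_j$. Write $j$ in binary, and follow each bit with a bit that says whether it is the last. No such string is a prefix of another. Then replace each 0 by the block $0^{K-1}(K-1)^{K-1}$ and each 1 by the block $(K-1)^{K-1}0^{K-1}$, where exponents denote repetition. For $j\le j_0$ let $m_j=0$ and let $w_j$ be empty. Put $Z_j=\{m_j+1,\dots,j-1\}$.

We say that $x$ is \emph{$j$-ready} if $(x_1,\dots,x_{m_j})$ has its zeros in the same places as $w_j$, if $x_i=0$ for all $i\in Z_j$, and if $x_j\ne0$. This depends only on the content of the hub. A \emph{round} takes the largest $j\le N$ for which $x$ is $j$-ready. It lowers $x_j$ by one and sets $x_i=K-1$ for $i\in Z_j$, which subtracts $K^{m_j}$ from $x$. We speak of round $(j,k)$ if $d_j$ starts in shelf $k$. In that case $a$ denotes its starting value and $k'$ its destination cluster.

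\medskip
\noindent\textbf{Example.} Let $K=3$ and $(x_1,x_2,x_3)=(0,0,2)$. If no index above $j_0$ is ready, the round has $j=3$ and produces $(2,2,1)$, as ordinary subtraction would. For $j>j_0$, the round turns $(w_j,0,\dots,0,a)$ into $(w_j,2,\dots,2,a-1)$ and skips the values in between.

\begin{lemma}\label{lem:counter}
Let $N\ge2$. Started at $x=K^N-1$, the counter performs at least $K^N/2$ rounds. In a round with index $j$, we have $(x_1,\dots,x_{m_j})=w_j$.
\end{lemma}

It remains to explain how a cluster reads $j$. For $j>j_0$, let $\Tr_s(j)$ be the set of digits among $d_1,\dots,d_{m_j}$ that lie in cluster $s$ when these digits spell $w_j$. Two addresses have opposite blocks at some common position. In such a block, each cluster holds digits of one half only, and the half depends on the block. Hence
\begin{equation}\label{eq:trace}
\text{for } j\ne j',\text{ some } d_i \text{ with } i\le\min(m_j,m_{j'}) \text{ lies in } \Tr_s(j')\setminus\Tr_s(j).
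\end{equation}
A set $S$ \emph{shows} $j$ to cluster $s$ if $S\cap\{d_1,\dots,d_{m_j}\}=\Tr_s(j)$. By \eqref{eq:trace}, sets that show different indices differ in at least two digits.

The \emph{label} of $j$ is $\iota(j)=\min(j,j_0+1)$. A cluster \emph{decodes} a label $\iota\le j_0$ as $j=\iota$. It decodes $\iota=j_0+1$ as the index that its content shows. Decoding fails if this gives no index $j\le N$. By Lemma \ref{lem:counter}, every cluster decodes $\iota(j)$ correctly throughout a round with index $j$.

\section{Algorithms}\label{sec:alg}

\subsection{Lloyd's Algorithm}\label{sec:lloyd}

An iteration fits a regression to each of the $K$ clusters. It then moves all entities at once, each to the cluster whose regression gives it the smallest error. The algorithm stops when nothing moves. These are Lines 2--5 of Algorithm 3 in \cite{Park}, with $K$ groups. We let an entity stay if its own cluster is among the best, so that the cost strictly decreases.

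\begin{theorem}\label{thm:lloyd}
There is an absolute constant $\alpha$ with the following property. Let $K\ge2$, $n\ge1$ and $I\ge\Delta:=K(n+\alpha\lceil\log_2K\rceil)$. In time polynomial in $I$ one can construct an instance with $I$ entities that has at least $K^{I-\Delta}$ initial partitions from which Lloyd's algorithm performs at least $K^{I-\Delta}$ iterations. Throughout these runs, every cluster has at least $n$ entities, every regression has a unique solution, and every entity has a unique best cluster.
\end{theorem}

We describe an instance together with maps $b_k$. Lemma \ref{lem:select} is applied afterwards.

\subsubsection*{Control entities}
Let $r=\lceil\log_2(j_0+1)\rceil$. Each shelf $s$ has a \emph{register} $R_s$ of $2r$ entities, and the labels $\iota$ are represented by distinct $r$-element subsets $R_s(\iota)$. There are also \emph{flags} $F_0,\dots,F_{K-1}$ and \emph{tokens} $T_0,\dots,T_{K-1}$. The \emph{home} of $R_s$ and $F_s$ is shelf $s$. The home of $F_0$ and of all tokens is shelf 1. Between rounds, all control entities are at home.

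\subsubsection*{Gates and groups}
Every entity $i$, anchors included, has a private coefficient $\zeta_i$, its \emph{gate}, and the row $\zeta_i$.

A \emph{group} of cluster $k$ is an ordered set $\Gamma\subseteq E$ with positive weights $\lambda_i$. It has its own coefficients $\gamma_i$, $i\in\Gamma$. Member $i$ gets the row $\gamma_i$, and the first anchor in $A_k$ gets the row
\[
v-\sum_{i\in\Gamma}\lambda_i\gamma_i,\qquad\text{where } v=1+\sum_{i\in\Gamma}\lambda_i^2 .
\]
Let $M=8KI$. All groups of a shelf $s$ are singletons:
\begin{itemize}[noitemsep]
\item each digit $d_j$, with weight $4aM^j$, where $a$ is the value that shelf $s$ represents for $d_j$;
\item each control entity whose home is $s$, with weight 8;
\item the token $T_s$ if $s\ge2$, with weight 2.
\end{itemize}
The hub has a group $\Gamma(j,k)$ for each $j\le N$ and each shelf $k$. Its members are:
\begin{itemize}[noitemsep]
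\item the digit $d_j$, listed first, with weight $(4a-2)M^j$;
\item each $d_i$ with $i\in Z_j$ and, if $j>j_0$, each $d_i\in\Tr_0(j)$, with weight $4KM^i$;
\item the entities of $R_s(\iota(j))$ for all $s$, all tokens, and the flag $F_{k'}$, with weight 16.
\end{itemize}
Such a group works as a lever. When $d_j$ completes it, the error of $d_j$ falls and the errors of the other members rise.

\subsubsection*{Invitations}
Each cluster \emph{invites} some of the entities that it does not contain. The hub computes the largest ready index $j$ and applies the first rule that fits. If there is no ready index or no rule fits, it invites nobody.
\begin{enumerate}[noitemsep,label=(H\arabic*)]
\item If it has no control entity, it invites $R_s(\iota(j))$ for all $s$.
\item If it lacks $T_0$, it invites $T_0$.
\item If it lacks $T_1$, it invites $T_1,\dots,T_{K-1}$.
\item If it has no flag, let $k$ be the least index of an absent token, or $k=1$ if there is none. It invites the absent tokens, the flag $F_{k'}$ of round $(j,k)$, and $d_j$.
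\end{enumerate}
A shelf $s$ always invites the control entities whose home it is. If the part missing from its register is $R_s(\iota)$ and it decodes $\iota$ as $j$, then it also invites:
\begin{itemize}[noitemsep]
\item the digits $d_i$, $i\in Z_j$, whose top shelf is $s$;
\item the token $T_s$, if $s\ge2$ and the shelf contains $d_j$;
\item the digit $d_j$, if the shelf lacks $F_s$.
\end{itemize}

We now define $b_k(S)$. The gate $\zeta_i$ is 0 if $i\in A_k\cup S$ or if $i$ is invited, except that it is 4 for invitations under (H3). All other gates equal $H=8KM^N$. Groups of other clusters get $\gamma=0$. A group of cluster $k$ that is contained in $S$ is \emph{complete} and gets $\gamma=\lambda$.

Any other group of cluster $k$ has a \emph{bearer}. This is its first absent and uninvited member if there is one, and its first absent member otherwise. The bearer $i$ gets $\gamma_i=v/\lambda_i$, and the other members get 0. Appendix \ref{app:lloyd} shows that five iterations perform one round.

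\subsection{Sp\"ath's Algorithm}\label{sec:spath}

A move transfers one entity out of a cluster with more than $n$ entities, and it must strictly lower the total cost. A \emph{run} is a sequence of moves that ends when no move is possible. The version in \cite{Park} scans the entities cyclically and picks the best destination. The next theorem covers all ways of choosing.

\begin{theorem}\label{thm:spath}
There is an absolute constant $\alpha$ with the following property. Let $K\ge2$, $n\ge1$ and $I\ge\Delta:=K(n+\alpha)$. In time polynomial in $I$ one can construct an instance with $I$ entities that has at least $K^{I-\Delta}$ feasible initial partitions from which every run of Sp\"ath's algorithm has at least $K^{I-\Delta}$ moves.
\end{theorem}

By Lemma \ref{lem:cost}, it suffices to design simple cluster costs. We first give the hub an internal state, and then store this state in entities.

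\subsubsection*{The shelves}
The \emph{public} entities are the digits, a \emph{key} $O_s$ and a \emph{parity entity} $P_s$ for each shelf, a \emph{witness} $W$, and a register $R$ of $O(\log K)$ entities. The labels are represented by distinct subsets $R(\iota)$. Between rounds, $P_s$ is in shelf $s$ if that shelf holds an odd number of digits. All other public entities that are not digits are then in the hub.

Shelf $s$ is \emph{open} if it contains $O_s$, and \emph{closed} otherwise. Its public content $S$ is \emph{admissible} if two conditions hold.
\begin{enumerate}[noitemsep,label=(S\arabic*)]
\item If the shelf is closed, then $|S|$ is even.
\item If $W\in S$, then $S\cap R=R(\iota)$ for a label that the shelf decodes as some $j$, and $d_j\notin S$.
\end{enumerate}
Let $V=20KI$. A shelf pays $Vx_iK^{i-1}$ for each digit $d_i$ in it, so the shelves together pay $Vx$.

\subsubsection*{The scripts}
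Round $(j,k)$ follows a \emph{script}, which is a sequence of \emph{batches}. The members of a batch move, in any order, between the hub and the shelf being visited. Write $\iota=\iota(j)$. Let $D_s$ be the set of digits with index in $Z_j\cup\{j\}$ whose destination is shelf $s$. The visits are as follows.
\begin{enumerate}[noitemsep]
\item For $s=1,\dots,k-1$: \quad $\{O_s\},\ R(\iota),\ \{W\},\ \{W\},\ R(\iota),\ \{O_s\}$.
\item For shelf $k$: \quad $\{O_k\},\ R(\iota),\ \{d_j\},\ \{P_k\},\ R(\iota),\ \{O_k\}$.
\item For $s=1,\dots,K-1$: \quad $\{O_s\},\ D_s,\ \{P_s\},\ \{O_s\}$, with $\{P_s\}$ replaced by $\emptyset$ if $|D_s|$ is even.
\end{enumerate}
In a visit, the key, the register and the witness first leave the hub and then return. The digit $d_j$ enters the hub in part 2, and $D_s$ leaves it in part 3. A parity entity changes sides. There are fewer than $10K$ batches.

\subsubsection*{The hub}
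A \emph{state} is a tuple $q=(\iota,k,p,b,\sigma)$. Here $k$ is the current guess for the shelf of $d_j$, and $p$ is a position in the script. The bit $b$ records on which side the parity entity of batch $p$, if any, started. The bit $\sigma$ is a checksum.

Let $X$ be the public content of the hub, and suppose that the hub decodes $\iota$ as $j$. The \emph{active set} $D$ is batch $p$ of script $(j,k)$. There is one exception, the \emph{branch}: if this batch is $\{d_j\}$ in part 2 and $k<K-1$, then $D=\{d_j,W\}$, with $W$ directed out of the hub. The pair $(q,X)$ determines the set $Y\subseteq D$ of active entities that have already moved. The pair is \emph{admissible} if decoding succeeds, if $|X\setminus D|\equiv\sigma\pmod2$, and if $Y\ne\{d_j,W\}$.

The \emph{record} of $(q,X)$ lists the moves of the first $p-1$ batches of script $(j,k)$ and the moves of $Y$. The \emph{saving} of a scripted move is the amount by which it lowers $Vx$. The hub pays
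\[
h(q,X)=\sum_{\text{moves in the record}}(\text{saving}-1)\;-\;p .
\]
Thus every scripted move lowers $h+Vx$ by exactly one. We also add halting states, which have $D=\emptyset$, a checksum, and $h=-1$.

The batch is \emph{finished} if all its members have moved, or if $W$ has moved at a branch. The hub then proposes a new state $q'$. It advances $p$, and it also increases $k$ by one if $W$ has moved at a branch. After the last batch it starts again, with $k=p=1$ and the label of the largest ready index. If no index is ready, it halts. In all cases the new $b$ and $\sigma$ are read from $X$.

We set $\nxt(q,X)=q'$ if the batch is finished, $(q',X)$ is admissible, and no entity of the new active set counts as moved. Otherwise, and in halting states, we set $\nxt(q,X)=q$.

\subsubsection*{Storing the state}
The number of states is polynomial in $K$. We identify them with distinct binary words of even weight and length $\ell=O(\log K)$. We add $2\ell+2$ \emph{private} entities, each of which stands for the bit 1 when it is in the hub and for 0 otherwise. Shelf 1 ignores private entities. Any other shelf that contains one is inadmissible. These bits form two words $u,v$ and a two-bit \emph{phase}. The cost $g_0$ of the hub is given by the following table, where dist is the Hamming distance.
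\begin{center}
\begin{tabular}{|c|l|l|}
\hline
Phase & Admissible if & Cost $g_0$\\ \hline
00 & $u$ is a state and $(u,X)$ is admissible & $(\ell+2)h(u,X)+1+\mathrm{dist}(v,\nxt(u,X))$\\
01 & the same, and $v=\nxt(u,X)\ne u$ & $(\ell+2)h(u,X)$\\ \hline
11 & \multicolumn{2}{l|}{as in phase 00, with $u$ and $v$ exchanged}\\
10 & \multicolumn{2}{l|}{as in phase 01, with $u$ and $v$ exchanged}\\ \hline
\end{tabular}
\end{center}
The cost $g_s$ of a shelf is its payment multiplied by $\ell+2$. An inadmissible cluster instead pays an integer penalty. We take it so large that every partition with an inadmissible cluster costs more than every partition without one. Polynomially many bits suffice.

\subsection{Comparison with Enumeration}

The heuristics in \cite{Park} start by assigning each entity to a uniformly random cluster. Such a start is one of the bad partitions of Theorem \ref{thm:lloyd} or \ref{thm:spath} with probability at least $K^{-\Delta}$. Conditioning on feasibility only raises this probability.

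\begin{corollary}
For fixed $K\ge2$ and $n\ge1$, the worst-case number of steps of each heuristic on generalized CLR instances with $I$ entities is $\Theta(K^I)$. The same holds for the worst-case expected number of steps from a uniformly random start.
\end{corollary}

Dynamic programming over pairs of nested subsets, as in \cite{Jensen}, finds a global optimum in time $3^I$ times a polynomial. For $K\ge4$ this is exponentially faster than either heuristic on our instances. The theorems also apply to growing $K$. With $n$ fixed and $K=\lfloor I/\log^2I\rfloor$, they give $I^{(1-o(1))I}$ steps, while no instance has more than $I^I$ partitions.

\section{Conclusions}

For generalized CLR with fixed $K$ and $n$, counting the partitions is an optimal worst-case analysis of the Lloyd and Sp\"ath heuristics, up to a constant factor. Neither a uniformly random start nor a better pivot rule changes this. Under SETH, no other algorithm can improve on the base 2, even if it only approximates the optimum. Better guarantees must therefore use further properties of the data, such as a small number of predictors, good conditioning, or a seasonal design. We do not know whether runs of length $\Omega(K^I)$ are possible when $L$ is bounded.

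\appendix
\section*{APPENDIX}
\section{Proof of Theorems}\label{app}

\subsection{Evaluating Formulas by Least Squares}

For $\theta\ge1$, the gate $\Th_\theta$ is true if at least $\theta$ of its inputs are true. We read $\Th_0$ as the constant 1. A \emph{threshold formula} is a tree of such gates whose leaves are bits $[i\in S]$ or the constant 1. The following construction is standard \cite{Shamir,BL}.

\begin{lemma}\label{lem:share}
Given a threshold formula $\mu$, one can compute in polynomial time a number $C$ and, for each leaf, a linear form in variables $(t,\mathbf r)$, with the following properties. If $\mu(S)=0$, the forms at the true leaves have a common zero with $t=1$. If $\mu(S)=1$, the sum of their squares is at least $t^2/C$.
\end{lemma}

\noindent\textit{Proof:} The root gets the form $t$. A gate $\Th_\theta$ with form $\psi$ takes fresh variables $r_1,\dots,r_{\theta-1}$ and gives its $s$-th child the form $\psi+\sum_e r_es^e$. This is the value at $s$ of a polynomial of degree less than $\theta$ whose value at 0 is $\psi$.

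If a gate is true, interpolation expresses its form through those of $\theta$ true children. So if the root is true, $t$ is a linear combination of the forms at true leaves. Its coefficients are products of interpolation coefficients along paths, and have polynomially many bits. The Cauchy--Schwarz inequality gives $C$.

If a gate is false, fewer than $\theta$ children are true. Whatever the value of $\psi$, the fresh variables can be chosen so that the forms of these children vanish. Set all variables below the true children to zero, and repeat the argument for the false children. \done

In what follows, the form at a leaf $[i\in S]$ becomes a row of entity $i$. The forms at constant leaves and the form $t-1$ are called \emph{anchor rows}.

Now let $\varphi$ be any Boolean formula, and move its negations to the leaves. For $0\le m\le|E|$, obtain $\varphi_m$ by replacing each literal $[i\notin S]$ with $\Th_m$ of the bits other than $i$. Then $\varphi_m(S)=\varphi(S)$ whenever $|S|=m$. The threshold formula
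\begin{equation}\label{eq:slice}
\mu_m=\Th_{m+1}\vee(\Th_m\wedge\varphi_m),
\end{equation}
whose two displayed thresholds read all bits, equals 1 if $|S|>m$, equals $\varphi(S)$ if $|S|=m$, and equals 0 otherwise. Hence $\sum_m\mu_m(S)=|S|+\varphi(S)$.

Apply Lemma \ref{lem:share} to every $\mu_m$, with disjoint variables $(t_m,\mathbf r_m)$, and collect all variables in a vector $\mathbf u$. For a weight $\Lambda>0$, the \emph{gadget} of $\varphi$ consists of
\[
G_S(\mathbf u)=\sum_m(t_m-1)^2+\Lambda\sum_{\psi\text{ at true leaves}}\psi(\mathbf u)^2
\qquad\text{and}\qquad
\tau(\mathbf u)=\sum_m(1-t_m).
\]

\begin{lemma}\label{lem:gadget}
For rational $\delta>0$, one can choose $\Lambda$ in polynomial time so that, for every $S$ and every minimizer $\mathbf u^*$ of $G_S$, both $G_S(\mathbf u^*)$ and $\tau(\mathbf u^*)$ are within $\delta$ of $|S|+\varphi(S)$.
\end{lemma}

\noindent\textit{Proof:} Minimizing block $m$ over $\mathbf r_m$ leaves $(t_m-1)^2+\kappa t_m^2$. Here $\kappa=0$ if $\mu_m(S)=0$, and $\kappa\ge\Lambda/C$ otherwise, for a common bound $C$. The minimum and the optimal $1-t_m$ both equal $\kappa/(1+\kappa)$. This is within $C/\Lambda$ of $\mu_m(S)$. Take $\Lambda=C(|E|+1)/\delta$. \done

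\subsection{Proof of Theorem \ref{thm:seth}}

Let $\chi$ be a formula with $N$ variables. We take one movable entity per variable and put $\varphi=\neg\chi$.

(a) For each $m\in\{0,\dots,N\}$ we build an instance with $I=N+Kn$. Associate the formula $\mu_m$ of \eqref{eq:slice} with cluster 0, the formula $\Th_{N-m+1}$ with cluster 1, and $\Th_1$ with every other cluster. Apply Lemma \ref{lem:share} to these formulas with disjoint variables, and give the anchor rows of the $k$-th formula to the first anchor in $A_k$. Every anchor in $A_k$ also gets the row $\beta_0-k$, where $\beta_0$ is a new coefficient.

A partition of cost zero never mixes anchors from different sets, so it is anchored after renumbering. In cluster $k$, the variables of the other formulas occur only in homogeneous rows and can be set to zero. Hence cluster $k$ has cost zero exactly when its own formula is false on $S_k$. For all clusters together, this means that $S_k=\emptyset$ for $k\ge2$, that $|S_0|=m$, and that $\chi(S_0)=1$. So $\chi$ is satisfiable if and only if one of the $N+1$ instances has optimum zero.

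(b) Take the gadget of $\varphi$ with $\delta=1/4$, and a set $A_0$ of $n$ anchors, the first of which holds the anchor rows. All costs lie in $[0,N+2]$. Put $\pi_i=1$ on $E$ and $\pi_i=N+3$ on $A_0$. Every optimal set then contains $A_0$. The objective of $A_0\cup S$ is within $1/4$ of $\varphi(S)-n(N+3)$, so the optimum tells whether $\chi$ is satisfiable.

In both cases $I=N+O(1)$, and the theorem follows. \done

\subsection{Proof of Lemmas \ref{lem:cost} and \ref{lem:select}}

\noindent\textit{Proof of Lemma \ref{lem:cost}:} Up to an additive constant, write $g_k=\sum_e a_{ke}\varphi_{ke}$ with $a_{ke}>0$, using $-\varphi=\neg\varphi-1$. By adding a multiple of the constant false formula, arrange that $\sum_ea_{ke}$ has the same value $\bar a$ for all $k$.

Build the gadgets of all $\varphi_{ke}$ on disjoint variables, with $\delta=1/(4K\bar a)$, and weight them by $a_{ke}$. Their anchor rows go to the first anchor in $A_k$. In cluster $k$, the gadgets of other clusters have only homogeneous rows and contribute zero. By Lemma \ref{lem:gadget}, $c(A_k\cup S)$ is within $1/(4K)$ of $g_k(S)+\bar a|S|$ plus a constant. The terms $\bar a|S_k|$ add up to the constant $\bar a|E|$.

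Finally, give each anchor in $A_k$ the row $\beta_0-k$ with weight $\Lambda'$, where $\beta_0$ is new. This does not affect anchored partitions. A cluster with anchors from two sets costs at least $\Lambda'/2$, which we make larger than the cost of every anchored partition. \done

\noindent\textit{Proof of Lemma \ref{lem:select}:} Write $b_k(S)=\sum_{e\ge1}\varphi_e(S)\mathbf v_{ke}$ with one list of formulas for all $k$, and let $\varphi_0$ be the constant false formula. Build their gadgets on disjoint variables, with an accuracy $\delta$ to be chosen. Let $G_S(\mathbf u)$ be the sum of the gadgets, let $\mathbf t$ be the vector of all their variables $t_m$, and put
\[
B_k(\mathbf u)=\sum_{e\ge1}\bigl(\tau_e(\mathbf u)-\tau_0(\mathbf u)\bigr)\mathbf v_{ke}.
\]
There is a number $C\ge1$ of polynomial bit length, independent of $\delta$, with two properties. First, $\|B_k(\mathbf u)-B_k(\mathbf u')\|\le C\|\mathbf t-\mathbf t'\|$. Second, $\|B_k(\mathbf u^*)-b_k(S)\|\le C\delta$ for every minimizer $\mathbf u^*$ of $G_S$. By Cramer's rule we can choose $\|\mathbf u^*\|\le U$, where $U$ does not depend on $S$ and has bit length polynomial in $I$ and in that of $\delta$. Put $\rho=(\delta/U)^2$.

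We add all new rows with a common small weight $\eta$. Entities of $E$ get their gadget rows. The first anchor in $A_k$ gets all anchor rows, together with the terms $\|\beta-B_k(\mathbf u)\|^2+\rho\|\mathbf u\|^2$. If $F$ is the original objective of $A_k\cup S$, the new one is
\[
F(\beta)+\eta\bigl(G_S(\mathbf u)+\|\beta-B_k(\mathbf u)\|^2+\rho\|\mathbf u\|^2\bigr).
\]
This quadratic is strictly convex, so it has a unique minimizer $(\hat\beta,\hat{\mathbf u})$. Compare it with $(b_k(S),\mathbf u^*)$. Since $b_k(S)$ minimizes $F$, we obtain
\[
\bigl[G_S(\hat{\mathbf u})-G_S(\mathbf u^*)\bigr]+\|\hat\beta-B_k(\hat{\mathbf u})\|^2+\rho\|\hat{\mathbf u}\|^2\le C^2\delta^2+\delta^2\le4C^2\delta^2 .
\]
By the Pythagorean identity for least squares, the bracket is at least $\|\hat{\mathbf t}-\mathbf t^*\|^2$. Therefore
\[
\|\hat\beta-b_k(S)\|\le2C\delta+2C^2\delta+C\delta\le5C^2\delta
\qquad\text{and}\qquad
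\|\hat{\mathbf u}\|\le2CU .
\]
These bounds do not depend on $\eta$, and all $b_k(S)$ have a common bound of polynomial bit length. First choose $\delta$ so that $|f_i(\hat\beta)-f_i(b_k(S))|\le1/8$ for all $i$. Then choose $\eta$ so that, within these bounds, the new rows of any entity contribute at most $1/8$. Both numbers need only polynomially many bits. \done

\subsection{Proof of Lemma \ref{lem:counter}}

For $j>j_0$, let $\omega_j$ be the integer with digits $w_j$, so that $0<\omega_j<K^{m_j}$. To each integer $0<y<K^N$ whose lowest nonzero digit has an index $j>j_0$, attach the interval
\[
\mathcal P_y=[\,y+\omega_j-K^{m_j},\ y+\omega_j\,]\subseteq[0,K^N-1],
\]
said to have level $j$. It contains $y$ in its interior. Both endpoints have low digits $w_j$. For every integer in $\mathcal P_y$, the digits indexed by $Z_j$ are all 0 or all $K-1$.

We claim that if the intervals of two different integers meet, then one lies in the interior of the other. Let $\mathcal P_y$ and $\mathcal P_{y'}$ meet, with levels $j\ge j'$. Then
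\[
K^{j'-1}\le|y-y'|<2K^{m_j}\le K^{m_j+1}.
\]
So $j'-1\le m_j$, and $Z_{j'}\subseteq\{1,\dots,m_j\}$. An address has no run of more than $2(K-1)$ equal letters, whereas $|Z_{j'}|\ge j'/2>m_{j'}>2(K-1)$. Hence neither endpoint of $\mathcal P_y$ lies in $\mathcal P_{y'}$. This proves the claim.

Call an integer in $[0,K^N-1]$ \emph{free} if it is interior to no interval. The start $K^N-1$ is free. Let $x>0$ be free, and consider two cases.

Suppose that $x$ is $j$-ready for some $j>j_0$. Then $x=y+\omega$ for some $y$ of level $j$, where $0<\omega\le\omega_j$ because all nonzero letters of $w_j$ equal $K-1$. As $x$ is free, $\omega=\omega_j$. So the low digits of $x$ spell $w_j$, and $x$ is the right endpoint of $\mathcal P_y$. By the claim, this interval is unique and its left endpoint is free. The round moves to that endpoint.

Otherwise $x$ is not a right endpoint, since right endpoints of level $j$ are $j$-ready. The lowest nonzero digit of $x$ has index at most $j_0$, or else $x$ would be interior to $\mathcal P_x$. The round moves to $x-1$, which is free.

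The counter therefore visits every free integer. There are at most $K^{N-j+1}$ intervals of level $j$, so the number of integers that are not free is at most
\[
\sum_{j>j_0}K^{N-j+1+m_j}\le K^N\sum_{j\ge9}2^{-j/2}<K^N/4 .
\]
This leaves at least $\frac34K^N-1\ge K^N/2$ rounds. \done

\subsection{Proof of Theorem \ref{thm:lloyd}}\label{app:lloyd}

We first check that $b_k(S)$ is a least squares solution. The objective separates over gates and groups. The gates of present entities, the groups of other clusters and the incomplete groups all contribute zero. A complete group contributes $(v-\sum\lambda_i\gamma_i)^2+\sum\gamma_i^2$, whose gradient vanishes at $\gamma=\lambda$. Invitations and bearers are defined by polynomial-size formulas, so the coordinates of $b_k$ are simple.

Call $\sqrt{f_i(b_k(S_k))}$ the \emph{height} of entity $i$ at cluster $k$. A movable entity in a shelf where it forms a singleton group of weight $\lambda$ has height $\lambda$ there. If it is invited to such a shelf, it is offered height $\lambda+1/\lambda$.

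In the hub, a movable entity has height 0 unless it belongs to a complete group. An invited entity that bears no group is offered the value of its gate. In $\Gamma(j,k)$, every member other than $d_j$ has weight at most $8KM^{j-1}$. Writing $\lambda$ for the weight of $d_j$, we get $v-\lambda^2\le64IK^2M^{2j-2}\le M^{2j}$. So if $d_j$ is invited and bears only this group, it is offered height
\begin{equation}\label{eq:offer}
v/\lambda\le(4a-2)M^j+M^j/2 .
\end{equation}
An entity that is neither present nor invited has height at least $H$. This exceeds by more than 1 all current heights below. It also exceeds by more than 1 the height of an anchor in its own cluster, whose square is at most the number of complete groups. Thus only invited entities move.

Start from an anchored partition in which the control entities are at home and the counter is about to perform round $(j,k)$. In iterations 1--4 the hub has no flag, and hence no complete group. Its movable members have height 0 and decline all invitations. In iterations 1--3 no flag is invited either, so every hub group has an uninvited bearer.

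\begin{enumerate}
\item By (H1), the sets $R_s(\iota(j))$ go from height 8 to height 0 in the hub. From now on every shelf decodes $j$.
\item By (H2), $T_0$ enters the hub. If $k\ge2$, shelf $k$ offers $T_k$ height $5/2$. The token accepts, and afterwards has height 2. No other shelf invites its token in this way, since no other shelf contains $d_j$.
\item By (H3), the tokens still at home, including $T_1$, go from height 8 to the offered height 4. If $k\ge2$, the token $T_k$ stays in shelf $k$, since $2<4<8+1/8$.
\item Rule (H4) now finds the correct $k$. The absent members of $\Gamma(j,k)$ are exactly the invited entities, so its bearer is $d_j$. Every other hub group $\Gamma(j_1,k_1)$ has an absent and uninvited member. This is a flag if $j_1=j$, and a register entity if $\iota(j_1)\ne\iota(j)$. In the remaining case $j_1$ and $j$ are distinct and exceed $j_0$, and \eqref{eq:trace} provides an address digit. So the flag and the absent token, if any, are offered height 0. The digit $d_j$ is offered the height \eqref{eq:offer}, which is below its current height $4aM^j$. All of them enter.
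\item Now $\Gamma(j,k)$ is the only complete hub group, and the heights of its members equal their weights. The control entities go home, from height 16 to the offered height $8+1/8$. They have no other invitation, since no shelf contains $d_j$. Each $d_i$ with $i\in Z_j$ goes to its top shelf, from height $4KM^i$ to at most $4(K-1)M^i+1$. If $k'\ne0$, shelf $k'$ lacks its flag and offers $d_j$ at most $4(a-1)M^j+1<(4a-2)M^j$, so $d_j$ goes there. If $k'=0$, no shelf invites $d_j$, and it stays. The address digits are not invited and stay.
\end{enumerate}

These five iterations perform the round and return the control entities to their homes. In each of them, the best height of every entity is below its other heights by at least 1. The same then holds for its errors. Consequently the instance supplied by Lemma \ref{lem:select} has the same run, with unique regressions and no ties.

There are $Kn+2r(K-1)+2K=Kn+O(K\log K)$ entities other than digits. For a suitable $\alpha$ we thus have $N\ge I-\Delta+2$. By Lemma \ref{lem:counter}, the first $\lceil K^N/4\rceil$ rounds begin in distinct partitions, from each of which at least $K^N/4\ge K^{I-\Delta}$ rounds remain. \done

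\subsection{Proof of Theorem \ref{thm:spath}}

The functions $g_k$ are integer valued and simple. For the hub, distinguish cases by the private bits, the decoded index, admissibility, and the value of $\nxt$. There are polynomially many cases, each defined by a polynomial-size formula, and in each case the cost is affine in the bits. The shelves are treated in the same way. We use the instance of Lemma \ref{lem:cost}. Anchors never move in it, and a transfer that changes $\Phi=\sum_kg_k(S_k)$ changes the true cost in the same direction.

\medskip
\noindent\textit{Step 1: state changes lower $h$.} For every admissible pair $(q,X)$,
\begin{equation}\label{eq:next}
\nxt(q,X)\ne q\quad\text{implies}\quad h(\nxt(q,X),X)\le h(q,X)-1 .
\end{equation}
Within a script, the record is unchanged and $p$ grows by one. This includes the branch, because script $(j,k+1)$ agrees with script $(j,k)$ before that position and has the batch $\{W\}$ at it. At the end of a script the savings add up to $VK^{m_j}$. Hence $h\ge V-10KI-10K\ge0$, while the next state has $h=-1$.

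\medskip
\noindent\textit{Step 2: transfers of public entities.} Call a state together with a placement of the public entities \emph{regular} if it arises when the scripts of the successive rounds are carried out from $x=K^N-1$. The members of each batch may move in any order, and the state is updated by $\nxt$ after each batch. The guess $k$ starts at 1 and is increased at each branch until it is correct. In a regular configuration all clusters are admissible, and at most one shelf is open. If the batch is finished, $\nxt$ gives the following regular state.

We claim that in a regular configuration, every transfer of a public entity does one of three things:
\begin{enumerate}[noitemsep,label=(\roman*)]
\item it makes some cluster inadmissible;
\item it carries out a pending move of the current batch of the true script, and lowers $h+Vx$ by one;
\item it undoes a move of that batch, and raises $h+Vx$ by one.
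\end{enumerate}

By (S1), a closed shelf cannot lose a public entity, and it can gain only its own key, which is in the hub. So every transfer between two shelves is of type (i).

Next consider a transfer into or out of the hub by an entity outside the active set $D$. If it is one of $d_1,\dots,d_{m_j}$, the hub no longer shows $j$. It shows no other index either, since that would take two changes, so decoding fails. For any other entity, and in a halting state, $D$ is unchanged and the checksum fails. These transfers are also of type (i).

Finally, consider a member of $D$. By (S1) it can move only between the hub and the shelf being visited. Away from a branch, this is of type (ii) or (iii). At a branch there are two cases. If the guess $k$ is wrong, then $d_j$ is in a closed shelf and only $W$ can move. If the guess is right, $W$ is barred by (S2) before $d_j$ moves, and by the condition $Y\ne\{d_j,W\}$ afterwards. This proves the claim. A transfer of type (ii) exists exactly when the state is not halting and the batch is unfinished.

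\medskip
\noindent\textit{Step 3: all transfers.} Call an anchored partition \emph{good} if its clusters are admissible and its configuration is regular. The state is read from $u$ in phases 00 and 01, and from $v$ in phases 11 and 10. By symmetry it suffices to treat phases 00 and 01.

In an admissible partition, $\Phi$ equals $(\ell+2)(h+Vx)$ plus a term in $[0,\ell+1]$. So public transfers of type (ii) lower $\Phi$ and preserve goodness, and all other public transfers raise $\Phi$. Type (ii) does not occur in phase 01, where the batch is finished. A private entity can move admissibly only between the hub and shelf 1, which flips its bit.

In phase 00, flipping a bit of $u$ gives a word of odd weight, which is inadmissible. Flipping a bit of $v$ changes $\Phi$ by $\pm1$. Passing to phase 01 is admissible exactly when $v=\nxt(u,X)\ne u$, and then it lowers $\Phi$ by one. Passing to phase 10 requires $u=\nxt(v,X)\ne v$. By \eqref{eq:next}, it then raises $\Phi$ by at least $(\ell+2)-(\ell+1)=1$.

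In phase 01, flipping a bit of $u$ or $v$ is inadmissible. Returning to phase 00 raises $\Phi$ by one. Passing to phase 11 makes $v=\nxt(u,X)$ the state. By \eqref{eq:next}, this lowers $\Phi$ by at least one.

Thus every transfer of a movable entity from a good partition changes $\Phi$, and those that lower it lead to good partitions. Before the halting state, such a transfer always exists. In phase 00 it is a pending move of the batch, a correction of $v$, or the passage to phase 01. In phase 01 it is the passage to phase 11. The size constraint never interferes, since every cluster keeps its $n$ anchors. Hence every run from a good partition carries out all remaining rounds of the counter.

There are $Kn+2(K-1)+O(\log K)$ entities other than digits. For a suitable $\alpha$ we thus have $N\ge I-\Delta+2$. Take one good partition at the beginning of each of the first $\lceil K^N/4\rceil$ rounds. These partitions are distinct. By Lemma \ref{lem:counter}, every run from any of them has at least $K^N/4\ge K^{I-\Delta}$ moves. \done

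\end{document}
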